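# A Two-Axiom Characterization of the Brier Betting Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lambert et al. (2015) characterize the Brier betting mechanism by five axioms, among budget-balanced and twice continuously differentiable wagering mechanisms. We show that two of the axioms suffice, in a larger class. Suppose that no player can lose more than her wager, the operator adds no money, a lone player is refunded, and identities are unlimited. If a more accurate forecast never lowers its author's expected payoff, and players with equal forecasts neither gain nor lose by merging their bets, then the mechanism is Brier betting, up to a factor that depends on the total wagered. Anonymity, normality, exact budget balance and smoothness in the forecasts all follow. The theorem extends to accuracy measured by any bounded strictly proper scoring rule.

For binary events, we also replace accuracy by normality and classify the budget-balanced, sybilproof mechanisms that are continuous in each forecast. They are mixtures of posted-price markets. They reduce to weighted-score mechanisms when each player's payoff is differentiable in her own forecast.

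**Keywords:** wagering mechanism, scoring rule, sybilproofness, normality, posted price

**JEL classification:** D47, D82

## 1 Introduction

Suppose an operator invites the public to bet on whether an event will occur. Each participant states a probability and puts down some money, and the operator settles the bets without spending any of her own. She would like better forecasts to earn more. Since she cannot verify identities, she would also like it to make no difference whether a bet arrives in one piece or in several.

The Brier betting mechanism meets both requirements. It pays each player her wager times the amount by which her Brier score exceeds the wager-weighted average score. Lambert et al. (2015, Theorem 1) prove that, up to scale, it is the only budget-balanced, twice continuously differentiable mechanism with five properties:

1. **Anonymity:** payoffs do not depend on names.
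2. **Accuracy:** a player's expected payoff rises as her forecast approaches the true probability.
3. **Normality:** her expected payoff falls as another player's forecast approaches the true probability.
4. **Sybilproofness:** splitting or merging bets with equal forecasts does not affect the other players.
5. **Homogeneity:** scaling all wagers scales all payoffs.

They group the second and third under the name proportionality. Only the second and fourth express the operator's requirements. The third restricts how players affect each other, and together with differentiability it drives the uniqueness proof. One might therefore expect new mechanisms to appear once these restrictions are lifted.

Our main result, Theorem 1, is that none appear. It strengthens the known characterization in four respects.

- **Axioms.** Only accuracy and sybilproofness are used, each in a weaker form. As Lambert et al. already note, without homogeneity the scale may depend on the total wagered.
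- **Mechanisms.** No differentiability, continuity or measurability in the bets is assumed. The operator may keep money, provided that she refunds a player who has no opponent.
- **Forecasts.** The outcome space is arbitrary. Accuracy may be measured by any bounded score with at least three reports, each uniquely optimal for some belief. The conclusion is then the weighted-score mechanism for that score.
- **Population.** The earlier proof lets the number of players tend to infinity. With only $n\ge4$ identities, we determine the payoffs whenever at most $n-1$ are in use. Both bounds are sharp.

Accuracy asks for more than truthfulness. Under truthfulness, Lambert et al. (2015, Theorem 2) show that normality and their other assumptions again force a weighted-score mechanism. Our Theorem 2 determines what happens without differentiability. For a binary event and unlimited identities, it describes all budget-balanced, normal, sybilproof mechanisms that are continuous in each forecast. The class is strictly larger than the weighted-score class. One of its members gives every truthful player a higher subjective expected payoff than Brier betting whenever the forecasts are not all equal. We also construct a truthful, sybilproof mechanism that is polynomial in the forecasts and is not normal. Thus smoothness and normality, which are both redundant under accuracy, are each needed for uniqueness under truthfulness.

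Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the main theorem. Section 5 treats truthful mechanisms, Section 6 examines the remaining assumptions, and Section 7 concludes.

## 2 Background and Related Work

Kilgour and Gerchak (2004) make scoring rules self-financing by comparing each forecaster with the others. Lambert et al. (2008, 2015) add wagers and prove the uniqueness theorems closest to ours. To our knowledge these remain the strongest characterizations of weighted-score mechanisms, and they assume smoothness and normality. Witkowski et al. (2023) apply them to forecasting competitions, using the fact that normality is automatic for truthful, budget-balanced mechanisms with two players.

Later work has mostly sought additional properties by relaxing some of the original ones. Chen et al. (2014) remove arbitrage by letting the operator keep money. Freeman et al. (2017) raise the stakes with a double clinching auction, Chen et al. (2019) randomize payoffs, and Luo et al. (2026) give up budget balance to make wagers informative.

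Several of our tools are classical. Lemma 1 is the uniqueness argument of expected utility theory. For the Brier score it is a nonsmooth form of Proposition 1 of Lambert et al. (2015), and it is close to the characterization of quadratic loss in Savage (1971). Proposition 1 adapts the argument by which immunity to merging and splitting yields proportional division in claims problems (O'Neill, 1982; Chun, 1988; Ju et al., 2007). That argument concerns only players who agree. The new step is Proposition 2, which shows that sybilproofness also separates the effects of players who disagree. Earlier proofs obtain this separation from normality and second derivatives.

Section 5 uses the threshold representation of scoring rules (Schervish, 1989) and the view of wagering as an allocation of securities (Freeman et al., 2017, 2019). The two-player case of Theorem 2 parallels the posted-price theorem of Hagerty and Rogerson (1987) for bilateral trade. Trade at fixed prices with rationing also appears in Barberà and Jackson (1995).

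## 3 Wagering Mechanisms

Let $\Omega$ be a measurable space of outcomes. Let $\mathcal D$ be a convex set of distributions on $\Omega$ that contains the point masses, and let $R$ be a set of at least three reports. Fix a score $s:R\times\Omega\to[0,1]$, measurable in the outcome, and write $s_q=s(q,\cdot)$. We assume that each $q\in R$ is the unique maximizer of the expected score under some $P_q\in\mathcal D$. Put
$$\Delta=\sup_{q,r,x}\big(s(q,x)-s(r,x)\big)\in(0,1].$$

The leading case is the Brier score: $\Omega=\{0,1\}$, $R=[0,1]$, $s(q,x)=1-(q-x)^2$ and $\Delta=1$. After rescaling, the setting covers every bounded scoring rule that is strictly proper for all distributions on $\Omega$. It also covers squared error for the mean, and absolute error for the median, of a variable in $[0,1]$.

Let $\mathcal N$ be a finite or infinite set of identities. A *profile* consists of a finite nonempty set $I\subseteq\mathcal N$ of players and a bet $(q_i,w_i)\in R\times(0,\infty)$ for each $i\in I$. A zero wager is treated as abstention. We write $w_J=\sum_{j\in J}w_j$ and $W=w_I$. A profile is *open* if $I\ne\mathcal N$. When $\mathcal N$ is infinite, every profile is open.

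A *wagering mechanism* assigns to each profile net payoffs $\Pi_i$, $i\in I$. These are measurable functions of the outcome that satisfy
$$\Pi_i\ge-w_i,\qquad \sum_{i\in I}\Pi_i\le0,\qquad \Pi_i=0\ \text{ if } I=\{i\}.$$
Relations between payoffs are understood to hold at every outcome. The first condition is *limited liability*, and the first two together make each payoff bounded. The mechanism is *budget balanced* if the payoffs always sum to zero. We call $\Pi_i/w_i$ the *return* of player $i$.

We impose two properties.

**(A) Accuracy.** Fix all wagers and all reports except that of player $i$, and let $\Pi_i(q)$ be her payoff when she reports $q$. For all $P\in\mathcal D$ and $q,r\in R$,
$$\mathsf E_P[s_q]>\mathsf E_P[s_r]\quad\Longrightarrow\quad \mathsf E_P[\Pi_i(q)]\ge\mathsf E_P[\Pi_i(r)].$$

**(S) Sybilproofness.** Suppose the players in $J\subseteq I$ all report $q$, and let $i\in J$. If their bets are replaced by the single bet $(q,w_J)$ in the name of $i$, then the new payoff of $i$ equals the former total payoff of $J$.

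For the Brier score and true probability $p$, the premise of (A) reads $|q-p|<|r-p|$. So (A) is a weak form of property 2. Property (S) follows from property 4 and budget balance. It is weaker than property 4, because it allows a merger to redistribute money among the other players.

## 4 Uniqueness from Two Axioms

**Theorem 1.** *Suppose there are at least four identities. If a wagering mechanism satisfies (A) and (S), then there is a function $\kappa:(0,\infty)\to[0,1/\Delta]$ such that, at every open profile,*
$$\Pi_i=\kappa(W)\,w_i\Big(s_{q_i}-\sum_{j\in I}\frac{w_j}{W}\,s_{q_j}\Big).\tag{1}$$
*Conversely, for every such $\kappa$, formula (1) applied to all profiles defines a budget-balanced wagering mechanism that satisfies (A) and (S). In particular, with infinitely many identities, (A) and (S) hold if and only if the mechanism has the form (1).*

Homogeneity holds exactly when $\kappa$ is constant. An anonymous mechanism defined for every number of players can be read as a mechanism on infinitely many identities. Taking the Brier score therefore recovers Theorem 1 of Lambert et al. (2015) for positive wagers.

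The proof has three parts. Accuracy makes a player's payoff affine in her own score. Sybilproofness gives equal returns to equal reports. Letting one player imitate each opponent in turn then decomposes her return into separate contests, whose stakes are fixed by the absence of a subsidy.

### 4.1 Characterization of Payments That Reward Accuracy

**Lemma 1.**

*(a) If $q\neq r$, then $s_q-s_r$ takes both positive and negative values. If $q,r,t$ are distinct, then $s_q,s_r,s_t$ are affinely independent.*

*(b) Let $(f_q)_{q\in R}$ be bounded measurable functions such that $\mathsf E_P[s_q]>\mathsf E_P[s_r]$ implies $\mathsf E_P[f_q]\ge\mathsf E_P[f_r]$ for all $P\in\mathcal D$. Then there are a unique constant $c\ge0$ and a unique function $g$ such that $f_q=cs_q-g$ for all $q$.*

**Proof of Lemma 1:** (a) The difference $s_q-s_r$ has positive mean under $P_q$ and negative mean under $P_r$. If three scores were collinear, one of them would be a convex combination of the other two. Its report could then not be uniquely optimal under any belief.

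(b) Fix $q\ne r$, and define affine functions on $\mathcal D$ by
$$\ell(P)=\mathsf E_P[s_q-s_r],\qquad d(P)=\mathsf E_P[f_q-f_r].$$
By hypothesis, $\ell>0$ implies $d\ge0$, and $\ell<0$ implies $d\le0$. If $\ell(P)=0$, mixing $P$ with a vanishing amount of $P_q$, and then of $P_r$, gives $d(P)=0$. If $\ell(P)>0>\ell(P')$, some mixture of $P$ and $P'$ has $\ell=0$ and hence $d=0$. It follows that $d(P)/\ell(P)=d(P')/\ell(P')$. Thus $d=c_{qr}\ell$ on $\mathcal D$ for a constant $c_{qr}=c_{rq}\ge0$. Evaluating at point masses gives
$$f_q-f_r=c_{qr}(s_q-s_r).$$

Adding this identity around three distinct reports gives
$$(c_{qr}-c_{tq})s_q+(c_{rt}-c_{qr})s_r+(c_{tq}-c_{rt})s_t=0.$$
The coefficients sum to zero, so they vanish by (a). Pairs that share a report therefore have the same constant, and hence all pairs have the same constant $c$. Then $cs_q-f_q$ does not depend on $q$. Uniqueness holds because $s_q\ne s_r$. □

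### 4.2 A Proportionality Result for Identical Reports

**Proposition 1.** *Suppose a wagering mechanism satisfies (S).*

*(a) Moving a player's bet to an unused identity does not change her payoff.*

*(b) If two players make the same report in an open profile, then each has the return that their merged bet would have.*

**Proof of Proposition 1:** (a) Divide the bet equally between the old and the new identity, and apply (S) to the merger into each of them.

(b) Let the players be $i$ and $j$, let $k$ be an unused identity, and put $m=w_i+w_j$. Fix the outcome and all other bets. Consider the profiles in which $m$ is divided among some of $i,j,k$, all making the common report. By (S) and part (a), their total payoff is the same number $M$ in all these profiles.

Let $(a,b,c)$ be any ordering of $i,j,k$. For $0<u<m$, let $f_{ab}(u)$ be the payoff of $a$ when $a$ wagers $u$ and $b$ wagers $m-u$. Now let $a,b,c$ wager $u$, $v$ and $m-u-v$, all positive. Merging $b$ and $c$ preserves their total, and so it preserves the payoff of $a$. That payoff therefore equals both $f_{ab}(u)$ and $f_{ac}(u)$, and we denote it by $f_a(u)$.

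Merging $a$ and $b$ instead, into either name, gives
$$f_a(u)+f_b(v)=f_a(u+v)=f_b(u+v).$$
Hence $f_i,f_j,f_k$ are a single function $f$. Set $f(m)=M$. Then $f(u)+f(v)=f(u+v)$ whenever $u,v>0$ and $u+v\le m$.

The function $f(u)+u$ is additive, and it is nonnegative by limited liability. It is therefore nondecreasing. It is linear on the rational multiples of $m$, and so by monotonicity on all of $(0,m]$. Thus $f(u)=uM/m$. □

### 4.3 Return to Arbitrary Reports

Assume (A) and (S), and fix the total wager $W$. A *camp* $C$ is a finite nonempty set of players, together with their bets, such that all make the same report $q_C$, their total wager satisfies $w_C<W$, and at least two identities lie outside $C$.

Let a single outsider wager $W-w_C$ against $C$. By Lemma 1, her return when she reports $q$ has the form $cs_q-g$. By Proposition 1(a), the coefficient $c\ge0$ does not depend on her name. We denote it by $c(C)$.

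**Proposition 2.** *Consider an open profile with total wager $W$ and a player $i$. Partition the other players into camps according to their reports. Then*
$$\frac{\Pi_i}{w_i}=\sum_C c(C)\,\big(s_{q_i}-s_{q_C}\big).\tag{2}$$

**Proof of Proposition 2:** For $J\subseteq I\setminus\{i\}$, consider the profile on $J\cup\{i\}$ in which the members of $J$ keep their bets and $i$ bets $(q,W-w_J)$. This profile is open. By Lemma 1, the return of $i$ is $c_Js_q-g_J$, where $c_J$ and $g_J$ do not depend on $q$. A lone player is refunded, so $c_\emptyset=0$ and $g_\emptyset=0$.

Write $J-j$ for $J\setminus\{j\}$. If $i$ reports $q_j$ for some $j\in J$, then by Proposition 1(b) her return is unchanged when she absorbs the bet of $j$. Hence
$$g_J-g_{J-j}=(c_J-c_{J-j})\,s_{q_j}.\tag{3}$$

Take distinct $j,k\in J$ and put $\delta=c_J-c_{J-j}-c_{J-k}+c_{J-j-k}$. Subtracting (3) for $J-k$ from (3) for $J$ gives
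$$g_J-g_{J-j}-g_{J-k}+g_{J-j-k}=\delta\,s_{q_j}.$$
Both $\delta$ and the left side are symmetric in $j$ and $k$. So $\delta s_{q_j}=\delta s_{q_k}$, and $\delta=0$ whenever $q_j\ne q_k$. In other words, the increment $c_J-c_{J-j}$ does not change when players who disagree with $j$ are deleted from $J$.

Now build up $I\setminus\{i\}$ from the empty set, one camp after another and one player at a time. The increments contributed by the members of a camp $C$ are the same as if no other camp were present. They therefore sum to $c_C-c_\emptyset=c(C)$. By (3), the corresponding increments of $g$ sum to $c(C)s_{q_C}$. Adding over camps gives (2). □

**Proof of Theorem 1:** Fix $W$ and put $\theta(C)=c(C)W/w_C\ge0$. By (2), at every open profile with total wager $W$,
$$\Pi_i=\frac{w_i}{W}\sum_C w_C\,\theta(C)\,\big(s_{q_i}-s_{q_C}\big).\tag{4}$$
Players who agree with $i$ contribute nothing to this sum. We show that $\theta$ is constant.

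First take an open profile made of two camps $C$ and $D$ with different reports. The payoffs sum to
$$\frac{w_Cw_D}{W}\big(\theta(D)-\theta(C)\big)\big(s_{q_C}-s_{q_D}\big).$$
This is nonpositive at every outcome, while $s_{q_C}-s_{q_D}$ takes both signs. Hence $\theta(C)=\theta(D)$.

Any two single bets of the same size $u$ can be opposed by one and the same bet of size $W-u$, using a name and a report different from theirs. So on single bets $\theta$ depends only on the wager. Write it as $\theta(u)$, and note that $\theta(u)=\theta(W-u)$. Any camp $C$ forms an open profile with a single opponent, so
$$\theta(C)=\theta(W-w_C)=\theta(w_C).$$

Next take three players with distinct reports and total wager $W$. The profile is open because there are at least four identities. By (4), the payoffs sum to
$$\sum_{i=1}^3\gamma_i\,s_{q_i},\qquad \gamma_i=w_i\big(\bar\theta-\theta(w_i)\big),\qquad \bar\theta=\sum_{j=1}^3\frac{w_j}{W}\,\theta(w_j).$$
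The numbers $\gamma_i$ sum to zero and do not depend on the reports. Rotate the three reports cyclically among the players. The three resulting totals are nonpositive and add up to zero, so each is zero. Affine independence then gives $\gamma_1=\gamma_2=\gamma_3=0$.

Thus $\theta(u)=\theta(v)$ whenever $u+v<W$. Any two wagers in $(0,W)$ can be compared with a sufficiently small third one, so $\theta$ is a constant $\kappa(W)\ge0$. Now (4) is (1). With two players and $w_i\to0$, limited liability gives $\kappa(W)\Delta\le1$.

For the converse, the payoffs (1) sum to zero, and each return is at least $-\kappa(W)\Delta\ge-1$. A player's report enters her payoff only through her score, with coefficient $\kappa(W)w_i(1-w_i/W)\ge0$. This gives (A). A merger changes neither $W$ nor the weighted average score, which gives (S). □

## 5 The Case of Truthful Mechanisms

Property (A) makes every player rank her reports by one fixed score. We now drop that requirement.

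**Model.** In this section $\Omega=\{0,1\}$, $R=[0,1]$, and $\mathcal N$ is infinite. Write $\mathsf E_p$ for the expectation when outcome 1 has probability $p$. A mechanism is *truthful* if $q_i=p$ always maximizes $\mathsf E_p[\Pi_i]$ over $q_i$. We use the weak form of normality, which is property (3\*) of Lambert et al. (2015) and does not refer to a distance.

**(N) Normality.** For all $i\ne j$ and all $p$, with the wagers and the other reports fixed, $q_j=p$ minimizes $\mathsf E_p[\Pi_i]$ over $q_j$.

Under budget balance, summing over $i\neq j$ shows that (N) implies truthfulness. We call a mechanism *continuous* if every payoff is continuous in each report separately. Nothing is assumed about its dependence on wagers.

For each $W>0$, let $(\nu_b)_{0<b<1}$ be a family of finite, nonnegative, atomless Borel measures on $[0,1]$. We suppress its dependence on $W$. Given a profile with total wager $W$, let $r_0<\dots<r_m$ be the distinct reports, and let $b_k$ be the fraction of $W$ wagered on reports at least $r_k$. The *posted-price rule* of the family is
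$$\Pi_i=w_i\sum_{k=1}^m\big(\mathbf 1\{q_i\ge r_k\}-b_k\big)\int_{r_{k-1}}^{r_k}(x-t)\,d\nu_{b_k}(t).\tag{5}$$

The rule runs a market at each price $t$ for a security that pays $x$. Players who report more than $t$ buy from those who report less, and each side shares its position in proportion to wagers. If the buyers hold a fraction $b$ of the money, the amounts bought and sold per unit of wager are
$$\beta_b=(1-b)\nu_b\qquad\text{and}\qquad\sigma_b=b\,\nu_b .$$
We call the family *admissible* if, for every $W$:

(i) $\beta_b$ is nonincreasing and $\sigma_b$ is nondecreasing in $b$, as measures;

(ii) $\int_0^1t\,d\beta_b(t)\le1$ and $\int_0^1(1-t)\,d\sigma_b(t)\le1$ for all $b$.

**Theorem 2.** *Consider a binary event and infinitely many identities.*

*(a) The continuous, budget-balanced wagering mechanisms that satisfy (N) and (S) are exactly the posted-price rules of admissible families. The mechanism determines the family.*

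*(b) If in such a mechanism each player's payoff is differentiable in her own report on $(0,1)$, then $\nu_b$ does not depend on $b$. In that case, for each $W$ there is a proper scoring rule $s^W$ with values in $[0,1]$ such that*
$$\Pi_i=w_i\Big(s^W(q_i,x)-\sum_j\frac{w_j}{W}\,s^W(q_j,x)\Big).$$

We use the continuous case of the representation of Schervish (1989). A function $f(q,x)$, continuous in $q\in[0,1]$, is a proper scoring rule if and only if there is a finite, nonnegative, atomless measure $\lambda$ with
$$f(v,x)-f(u,x)=\int_u^v(x-t)\,d\lambda(t)\qquad\text{for all }u\le v.\tag{6}$$
Any signed measure that satisfies (6) is determined by $f$, since $\lambda((u,v])$ is the increment of $f(\cdot,1)-f(\cdot,0)$.

We also need a derivative-free version of the cross-derivative argument of Lambert et al. (2015, Lemma 1). It applies as long as two reports do not cross, and it is proved in the Appendix.

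**Lemma 2.** *Let $F(u,v,x)$ be defined on $[0,1]^2\times\{0,1\}$. Suppose there are signs $\varepsilon,\varepsilon'\in\{-1,1\}$ such that $\varepsilon F$ is a continuous proper scoring rule in $u$ for each $v$, and $\varepsilon'F$ is one in $v$ for each $u$. If $u_0\le u_1\le v_0\le v_1$, then*
$$F(u_1,v_1,x)-F(u_1,v_0,x)=F(u_0,v_1,x)-F(u_0,v_0,x).$$

**Proof of Theorem 2:** *Step 1: reduction to two reports.* Take a continuous, budget-balanced mechanism that satisfies (N) and (S), and fix the players and their wagers. The payoff $\Pi_i$ is proper in $q_i$, and $-\Pi_i$ is proper in every other report. So Lemma 2 applies to $\Pi_i$ as a function of any two reports.

Split the players into sets $L$ and $H$, and fix $r\in[0,1]$. Changing one coordinate in each set at a time, Lemma 2 gives
$$\Pi_i(y,z')-\Pi_i(y,z)=\Pi_i(y',z')-\Pi_i(y',z)\tag{7}$$
for all $y,y'\in[0,r]^L$ and $z,z'\in[r,1]^H$.

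When all reports are equal, all payoffs vanish, by Proposition 1(b) and budget balance. Let $q^{(k)}$ be the report vector with entries $\min(q_j,r_k)$. Then $q^{(0)}$ is unanimous and $q^{(m)}$ is the actual vector.

Between $q^{(k-1)}$ and $q^{(k)}$, the set $H_k=\{j:q_j\ge r_k\}$ moves from $r_{k-1}$ to $r_k$. All other players stay at reports no larger than $r_{k-1}$. By (7), we may place them all at $r_{k-1}$ without affecting the change in $\Pi_i$. Hence $\Pi_i$ is the sum, over $k$, of the payoff that $i$ receives when $H_k$ reports $r_k$ and everyone else reports $r_{k-1}$.

*Step 2: two reports.* In such a profile, merging one side into a single player preserves that side's total. By budget balance it also preserves the other side's total. For the same reason, Proposition 1(a) shows that the payoffs of a two-player profile do not depend on either name.

Let $F_b(u,v,x)$ be the payoff of a player who bets $(v,bW)$ against a single bet $(u,(1-b)W)$. We have $F_b(u,u,x)=0$. For $u\le v$, Lemma 2 on $[0,u]\times[u,v]$ and the representation (6) give
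$$F_b(u,v,x)=F_b(0,v,x)-F_b(0,u,x)=\int_u^v(x-t)\,d\lambda_b(t)$$
for a unique finite, nonnegative, atomless measure $\lambda_b$. Put $\nu_b=\lambda_b/(b(1-b)W)$. By Proposition 1(b), each side divides its total in proportion to wagers. Together with Step 1, this gives (5) and the uniqueness of the family.

*Step 3: admissibility.* Every rule (5) has payoffs that sum to zero. It satisfies (S), because a merger changes no $r_k$ and no $b_k$. We show that it is continuous, that (N) is equivalent to (i), and that under (i) limited liability is equivalent to (ii).

Let player $j$, with $\alpha=w_j/W$, raise her report from $u$ to $v$, where no other report lies in $(u,v)$. Let $h$ be the fraction of $W$ wagered by other players on reports at least $v$. Only the markets with prices between $u$ and $v$ are affected, and there the buyers' fraction rises from $h$ to $h+\alpha$. With the convention $\beta_1=\sigma_0=0$, the return of $i$ changes by $\int_u^v(x-t)\,d\mu(t)$, where
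$$\mu=\begin{cases}\beta_{h+\alpha}+\sigma_h & \text{if } i=j,\\ \beta_{h+\alpha}-\beta_h & \text{if } i\ne j\text{ and } q_i\ge v,\\ \sigma_h-\sigma_{h+\alpha} & \text{if } i\ne j\text{ and } q_i\le u.\end{cases}\tag{8}$$

These measures are atomless, so the rule is continuous. Under (i), the last two are nonpositive. Joining the intervals between consecutive reports and applying (6) then gives (N). Conversely, let $j$ face two players who report $0$ and $1$. Then (N) makes the last two measures nonpositive on $[0,1]$ whenever $0<h<h+\alpha<1$. This is (i).

Limited liability for two players who report $0$ and $1$ gives (ii). Now assume (i) and (ii), and consider any profile with $m\ge1$.

- If $x=0$, the terms of (5) with $q_i<r_k$ are nonnegative. In the other terms $\beta_{b_k}\le\beta_{b_m}$, so the return is at least $-\int_0^1t\,d\beta_{b_m}\ge-1$.
- If $x=1$, the terms with $q_i\ge r_k$ are nonnegative. In the other terms $\sigma_{b_k}\le\sigma_{b_1}$, so the return is at least $-\int_0^1(1-t)\,d\sigma_{b_1}\ge-1$.

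This proves (a).

*Step 4: differentiability.* Call the difference between a player's returns at $x=1$ and at $x=0$ her *position*. A player with wager fraction $\alpha$ who reports $t$ against a single report of $0$ has position $(1-\alpha)\nu_\alpha([0,t])$. So $t\mapsto\nu_\alpha([0,t])$ has a derivative $\rho_\alpha(t)$ at every $t\in(0,1)$.

Now let her face a fraction $h$ that reports $t$ and a fraction $1-\alpha-h>0$ that reports $0$. The left and right derivatives of her position at $t$ must agree. By (8),
$$(1-\alpha-h)\,\rho_{\alpha+h}(t)+h\,\rho_h(t)=(1-\alpha)\,\rho_\alpha(t).$$
Exchanging $\alpha$ and $h$ and subtracting gives $\rho_\alpha(t)=\rho_h(t)$. By the mean value theorem, $\nu_\alpha=\nu_h$ whenever $\alpha+h<1$. Comparison with a small third fraction shows that all the $\nu_b$ equal one measure $\nu$.

Define $s^W(q,x)=1-\int_q^x(x-t)\,d\nu(t)$, with an oriented integral. This rule is proper by (6). It takes values in $[0,1]$, by (ii) with $b\to0$ and $b\to1$. The sum (5) telescopes to the stated formula. □

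**An example without differentiability.** Brier betting corresponds to $d\nu_b=2\,dt$. Consider instead
$$d\nu_b=\frac{2\,dt}{\max(b,1-b)}.$$
Then $d\beta_b=2\min\{1,(1-b)/b\}\,dt$ and $d\sigma_b=2\min\{1,b/(1-b)\}\,dt$, so the family is admissible. The mechanism is anonymous and homogeneous, and by (8) it is strictly truthful when there are at least two players. It is not a weighted-score mechanism, since $\nu_b$ depends on $b$.

For a truthful player, every term of (5) has positive expectation under her belief. Relative to Brier betting, the $k$th term is multiplied by $1/\max(b_k,1-b_k)>1$. So every truthful player expects strictly more than under Brier betting, unless all reports coincide. With two equal wagers, the payoffs are exactly doubled.

**An example without normality.** Write $\alpha_j=w_j/W$, and define
$$G(q,r,t)=(q-r)^2(q-t)^2(r-t)^4,\qquad K(q,r,t,x)=G+(x-q)\,\partial_qG.$$

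**Proposition 3.** *The payoffs*
$$\Pi_i=w_i\Big(\sum_j\alpha_j(q_j-x)^2-(q_i-x)^2+\frac1{10}\sum_{j,k}\alpha_j\alpha_k\,K(q_i,q_j,q_k,x)\Big)$$
*define an anonymous, homogeneous, budget-balanced wagering mechanism that satisfies (S) and is strictly truthful with two or more players. It is polynomial in the reports, but it is not a weighted-score mechanism and it violates (N).*

**Proof of Proposition 3:** A player's return depends only on her report and the wager-weighted distribution of reports. This gives anonymity, homogeneity and (S).

For budget balance, it suffices to show that $K$ sums to zero over the cyclic permutations of $(q,r,t)$. Put $A=r-t$, $B=t-q$ and $C=q-r$, so that $A+B+C=0$. Then
$$G=A^2(ABC)^2,\qquad \partial_qG=2ABC\cdot A^3(B-C).$$
The cyclic sum of $A^3(B-C)$ is $-(A-B)(B-C)(C-A)(A+B+C)=0$. So the cyclic sum of $K$, viewed as a polynomial, does not depend on $x$. At $x=q$ it equals
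$$(ABC)^2(A^2+B^2+C^2)+2AB^2C^2\big[B^2(C-A)-C^2(A-B)\big].$$
The bracket is $-A(B^2+BC+C^2)$, and $A^2+B^2+C^2=2(B^2+BC+C^2)$. Hence the sum vanishes.

For $q,r,t\in[0,1]$ and $x\in\{0,1\}$, we have
$$|K|\le5(r-t)^4\le5\big((r-x)^2+(t-x)^2\big).$$
Therefore $\Pi_i\ge-w_i(q_i-x)^2\ge-w_i$.

The function $K$ vanishes when two of $q,r,t$ coincide, so the terms with $j=i$ or $k=i$ drop out. Also $\partial_qK=(x-q)\,\partial_q^2G$. Thus
$$\frac{\partial\Pi_i}{\partial q_i}=w_i(x-q_i)\Big[2(1-\alpha_i)+\frac1{10}\sum_{j,k\ne i}\alpha_j\alpha_k\,\partial_q^2G(q_i,q_j,q_k)\Big].$$
Since $|\partial_q^2G|\le12$, the bracket is at least $\tfrac45(1-\alpha_i)$. This gives strict truthfulness.

Finally, a weighted-score mechanism is determined by its two-player payoffs, and here those are the payoffs of Brier betting. But $\mathsf E_q[K]=G>0$ for distinct $q,r,t$, so the mechanism differs from Brier betting when there are three distinct reports. It is therefore not a weighted-score mechanism, and by Theorem 2(b) it violates (N). □

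## 6 Discussion

The examples in this section use the Brier score.

### 6.1 The Number of Identities

Theorem 1 fails with three identities, even at open profiles. Let $\varphi(u)=\min(u,W-u)$, and define
$$\Pi_i=\sum_{j\ne i}a_{ij}\,(s_{q_i}-s_{q_j}),\qquad a_{ij}=\tfrac12\big(\varphi(w_i)+\varphi(w_j)-\varphi(w_i+w_j)\big).$$
The coefficients are symmetric, and they are nonnegative because $\varphi$ is subadditive. This gives budget balance and (A). With at most three players, $\sum_{j\ne i}a_{ij}=\varphi(w_i)\le w_i$, which gives limited liability. The same identity shows that a player's payoff is unchanged when her two opponents agree and merge, which gives (S). Yet the two-player stake $\varphi(u)$ is not proportional to $u(W-u)$, so (1) fails.

The restriction to open profiles is also needed. Let $\mathcal N=\{1,\dots,n\}$ with $n\ge4$. Use (1) with $\kappa=1/2$, and when all $n$ identities are present, pay player $i$ the additional amount
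$$D_i=\tfrac12(-1)^i\Big(\min_jw_j\Big)\prod_{\substack{j<k\\ j,k\ne i}}(q_k-q_j).$$
Expanding the zero determinant with rows $(1,1,q_i,\dots,q_i^{n-2})$ along its first column shows that $\sum_iD_i=0$. Moreover, $|D_i|\le w_i/2$ and $D_i$ does not depend on $q_i$, so limited liability and (A) hold. If two or more players agree, then $D_i=0$ for everyone outside that group, and so the group's additional payments sum to zero. Hence (S) holds. But (1) fails whenever there are $n$ distinct reports.

### 6.2 The Remaining Assumptions

The refund to a lone player cannot be omitted. The payoffs $\Pi_i=w_i(s_{q_i}-1)$ meet every other requirement of Theorem 1.

Nor is it enough to make splitting unprofitable while allowing gains from merging. The Brier no-arbitrage mechanism of Chen et al. (2014) pays
$$w_i(1-\alpha_i)\big(s(q_i,x)-s(\bar q_{-i},x)\big),$$
where $\bar q_{-i}$ is the wager-weighted mean of the other reports. It needs no subsidy and satisfies (A). If $d_i$ is the difference between $q_i$ and the weighted mean of all reports, the return is $2(x-q_i)d_i+d_i^2/(1-\alpha_i)$. Splitting a bet into pieces with the same report lowers $\alpha_i$ and preserves $d_i$, so it never pays. The mechanism is nevertheless not of the form (1).

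Theorem 1 also applies to a randomized mechanism whose expected payoffs, conditional on the outcome, satisfy its hypotheses. At open profiles those expected payoffs must have the form (1).

## 7 Conclusion

Consider mechanisms with limited liability, no subsidy, refunds for lone players and unlimited identities. Once a measure of accuracy is chosen, sybilproofness leaves the designer of such a mechanism only the scale of the payoffs at each total wager. Normality and smoothness in the forecasts need not be assumed to single out Brier betting.

Under truthfulness alone, both assumptions matter. For binary events, Theorem 2 describes all continuous, budget-balanced, normal and sybilproof mechanisms, and Proposition 3 shows that further smooth mechanisms exist without normality. We have not classified the mechanisms that lack normality or continuity, nor extended Theorem 2 beyond two outcomes.

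## Appendix: Proof of Lemma 2

**Proof of Lemma 2:** Write $F(u,v,x)=x\,a(u,v)-e(u,v)$. By (6), the function $a$ is continuous and monotone in each variable, in a direction fixed by $\varepsilon$ or $\varepsilon'$. In particular, it is bounded on $[0,1]^2$.

For $(u,v)\in[u_0,u_1]\times[v_0,v_1]$, define
$$A(u,v)=a(u,v)-a(u_0,v)-a(u,v_0)+a(u_0,v_0),$$
and define $E(u,v)$ from $e$ in the same way. We must show that $A$ and $E$ vanish at $(u_1,v_1)$.

Whatever the sign $\varepsilon$, formula (6) and integration by parts give
$$e(u,v)-e(u_0,v)=u\big(a(u,v)-a(u_0,v)\big)-\int_{u_0}^u\big(a(t,v)-a(u_0,v)\big)\,dt.$$
Subtract the same identity at $v_0$, and then repeat the argument in the second variable. This yields
$$E(u,v)=uA(u,v)-\int_{u_0}^uA(t,v)\,dt=vA(u,v)-\int_{v_0}^vA(u,t)\,dt.\tag{9}$$

Let $M$ be the supremum of $|A|$ on the rectangle. Since $v-u\ge v_0-u_1$ there, (9) implies
$$(v_0-u_1)\,M\le\big((u_1-u_0)+(v_1-v_0)\big)\,M.$$
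If the two side lengths add up to less than $v_0-u_1$, then $M=0$, and $E=0$ by (9).

Any rectangle with $u_1<v_0$ can be divided by a grid into finitely many rectangles of this kind. Mixed differences add over the cells of a grid, so the lemma holds whenever $u_1<v_0$. If $u_0<u_1=v_0$, apply this case to $[u_0,u]\times[v_0,v_1]$ and let $u\uparrow u_1$, using continuity in the first variable. The case $u_0=u_1$ is trivial. □
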